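# Explicit restricted isometries with non-Euclidean inner norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restricted isometry property with $\ell_1$ as the inner norm guarantees sparse recovery by a sign-based iterative hard thresholding algorithm. For any fixed accuracy and all $s\le N$, we construct in deterministic polynomial time a matrix with $N$ columns and $O(s^{1.817}\ln^C N)$ rows that has this property of order $s$. The method yields two more constructions. For fixed $1<p<\infty$ and $\eta>0$, the $s$-sparse vectors are embedded almost isometrically from $\ell_p$ to $\ell_p$ with $O(s^{p+\eta}\ln^C N)$ rows; the exponent $p$ is known to be optimal when $p\ne2$ and $N$ is large. For fixed $1\le q<2$, they are embedded from $\ell_2$ to $\ell_q$ with distortion $8$ and $O(s^{2-(2-q)^2/10}\ln^C N)$ rows. The constants depend on the fixed parameters.

*Key words and phrases:* compressive sensing, restricted isometry property, explicit construction, iterative hard thresholding, polynomial method.

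*AMS classification:* 94A12, 46B85, 94B65.

&nbsp;

An $s$-sparse vector $\mathbf x\in\mathbb R^N$ can be stably recovered from $\mathbf y=\mathbf A\mathbf x\in\mathbb R^m$ when $\mathbf A$ nearly preserves the norms of sparse vectors, in the sense that

$$(1)\qquad (1-\delta)\|\mathbf z\|_p\le\|\mathbf A\mathbf z\|_q\le(1+\delta)\|\mathbf z\|_p\qquad\text{for all $s$-sparse }\mathbf z\in\mathbb R^N,$$

for suitable $p,q$ and with $s$ replaced by a constant multiple. The classical choice is $p=q=2$. Foucart and Lecué [8] showed that the inner norm $\ell_1$, with an outer norm comparable to $\ell_2$, supports an iterative hard thresholding algorithm. Their motivation was that subexponential random matrices satisfy this modified property with fewer rows than the classical one requires. This note exploits the same freedom to dispense with randomness altogether.

Deterministic constructions face a quadratic bottleneck. Coherence arguments such as DeVore's [5] give the classical property with $m$ of order $s^2$, up to logarithms. Bourgain, Dilworth, Ford, Konyagin, and Kutzarova [3] lowered the exponent by a tiny amount for $N\le m^{1+\varepsilon_0}$, and Kümmerle and Mixon [16] have recently obtained explicit restricted isometries with $s=m^{2/3-o(1)}$. Any such matrix can be composed with Indyk's embedding of $\ell_2$ into $\ell_1$ [13], so for the pairs $(s,N)$ covered by [16], its exponent $3/2$ is better than the one in Theorem 1 below. Our concern is a bound valid for *every* $N$, with polylogarithmic dependence on $N$. For $(p,q)=(2,1)$, this problem was examined by Foucart [7], where the exponent stays at $2$, and we are not aware of a subquadratic bound of this kind in the literature.

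For $p=q=1$, property (1) comes from expanders [2]. For $1<p=q<\infty$ with $p\neq2$, Allen-Zhu, Gelashvili, and Razenshteyn [1] proved that about $s^p$ rows are necessary when $N$ is large, and that random sparse matrices attain this bound up to logarithms. Explicit matrices were obtained in [9] for $s$ proportional to $N$ and $p$ below a threshold $p_0<2$.

Throughout, $N\ge3$ and $1\le s\le N$. The parameters $p,q,\eta,\delta$ are fixed, and $X\lesssim Y$ means that $X\le C(\ln N)^C\,Y$ with $C$ depending only on them. An object is *explicit* if a deterministic algorithm computes it in time polynomial in $N$, real entries being computed to inverse-polynomial accuracy. Here are our results.

**Theorem 1.** Let

$$\sigma:=1+\sum_{i\ge0}2^{-2^i}=1+\frac12+\frac14+\frac1{16}+\frac1{256}+\cdots=1.8164\ldots$$

For fixed $\eta,\delta\in(0,1)$ and all $s\le N$, there is an explicit $\mathbf A\in\mathbb R^{m\times N}$ with $m\lesssim s^{\sigma+\eta}$ that satisfies (1) with $p=2$ and $q=1$.

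**Theorem 2.** For fixed $1<p<\infty$ and $\eta,\delta\in(0,1)$ and all $s\le N$, there is an explicit $\mathbf A\in\mathbb R^{m\times N}$ with $m\lesssim s^{p+\eta}$ that satisfies (1) with $q=p$. It is a multiple of a $0/1$ matrix having $\lesssim s^{p-1+\eta}$ ones per column.

**Theorem 3.** For fixed $1\le q<2$ and all $s\le N$, there is an explicit $\mathbf A\in\mathbb R^{m\times N}$ with $m\lesssim s^{2-(2-q)^2/10}$ such that $\|\mathbf z\|_2\le\|\mathbf A\mathbf z\|_q\le8\|\mathbf z\|_2$ for all $s$-sparse $\mathbf z\in\mathbb R^N$.

**Remark.** We comment on the scope of these statements.

(i) The analysis in [8] is deterministic and applies with $\ell_2$ as the outer norm. Take $\mathbf A$ from Theorem 1 with order $66s\le N$ and $\delta=1/9$, and let $H_t$ keep $t$ largest absolute entries of a vector. By [8, Theorem 1 and Remark (ii)], for all $\mathbf x$ and $\mathbf e$, every cluster point $\mathbf x^\sharp$ of

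$$\mathbf x^{k+1}=H_{32s}\big(\mathbf x^k+\|\mathbf y-\mathbf A\mathbf x^k\|_1\,\mathbf A^*\mathrm{sgn}(\mathbf y-\mathbf A\mathbf x^k)\big),\qquad \mathbf x^0=\mathbf 0,\quad\mathbf y=\mathbf A\mathbf x+\mathbf e,$$

satisfies, with an absolute constant $C$,

$$\|\mathbf x-\mathbf x^\sharp\|_2\le \frac{C}{\sqrt s}\min_{s\text{-sparse }\mathbf z}\|\mathbf x-\mathbf z\|_1+C\|\mathbf e\|_1 .$$

(ii) Up to factors $s^\eta(\ln N)^C$, Theorem 2 matches the lower bounds of [1] for large $N$, both on the number of rows (for $p\ne2$) and on the column sparsity.

(iii) Theorems 1 and 3 beat the quadratic bound once $s$ exceeds a fixed power of $\ln N$. They do not reach the regime $m\asymp s\ln(eN/s)$ of random matrices, and they do not cover the classical case $p=q=2$.

&nbsp;

All three constructions rest on hashing. For a map $h$ from $[N]:=\{1,\dots,N\}$ to a finite set of *buckets*, let $h[\mathbf z]$ be the vector of bucket sums,

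$$h[\mathbf z]_b:=\sum_{j:\,h(j)=b}z_j .$$

A *family* is a finite collection $(h_\omega)$ of such maps with a common set of buckets. We call $\omega$ the *seed* and write $\mathbb E$ for the average over seeds. The *cost* of a family is its number of seeds times its number of buckets. The *product* of several families takes independent seeds and concatenates the values. The exponent conjugate to $p$ is denoted by $p'$. All primes are supplied by Bertrand's postulate and are at most polynomial in $N$, and all auxiliary integers such as $u,v,r,k,L$ depend only on the fixed parameters.

We say that $(g_\omega)$ has *type* $(\alpha,\beta)$ at exponent $p$ if

$$\big(\mathbb E\|g_\omega[\mathbf z]\|_p^p\big)^{1/p}\le\alpha\|\mathbf z\|_p+\beta\|\mathbf z\|_1\qquad\text{for all }\mathbf z\ge0 .$$

Applying this inside each bucket of an arbitrary map $h$ and using Minkowski's inequality gives

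$$(2)\qquad\big(\mathbb E\|(h,g_\omega)[\mathbf z]\|_p^p\big)^{1/p}\le\alpha\|\mathbf z\|_p+\beta\|h[\mathbf z]\|_p\qquad\text{for all }\mathbf z\ge0 .$$

By induction,

$$(3)\qquad\text{the $k$-fold product of $(g_\omega)$ has type }\big(\alpha(1+\beta+\dots+\beta^{k-1}),\ \beta^k\big).$$

We also record that, for a nonnegative vector $\mathbf c\in\mathbb R^M$,

$$(4)\qquad\sum_{t\in T}c_t\le\Lambda|T|^{1/p'}\ \text{ for all }T\quad\Longrightarrow\quad\|\mathbf c\|_p\le(1+\ln M)\Lambda,$$

because the $i$th largest entry of $\mathbf c$ is then at most $\Lambda i^{-1/p}$.

Apart from textbook facts, the only result used without proof is Indyk's theorem [13]: for fixed $\eta,\delta\in(0,1)$ and every $B$, one can compute in deterministic time polynomial in $B$ a matrix $\mathbf F$ with $B$ columns and at most $C_{\eta,\delta}B^{1+\eta}$ rows such that

$$(5)\qquad(1-\delta)\|\mathbf v\|_2\le\|\mathbf F\mathbf v\|_1\le(1+\delta)\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in\mathbb R^B .$$

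The idea behind the proofs is to make each seed serve twice: it splits crowded buckets, and it simultaneously merges buckets so that their number stays small. Five lemmas are needed.

Set $n:=\lceil\log_2N\rceil$ and let $f_j$ be the polynomial of degree less than $n$ whose coefficients are the binary digits of $j-1$. The first lemma is an $\ell_p$ form of the expansion of multiplicity codes, established by Kalev and Ta-Shma [14] following [11]. The counting argument is that of the tangency bound of [6], combined with the pruning used for the joints problem [17].

**Lemma 4.** Let $Q>n$ be prime and let $v\ge2$ be an integer. The family

$$J_y(j):=\big(f_j(y),f_j'(y),\dots,f_j^{(v-2)}(y)\big)\in\mathbb F_Q^{v-1},\qquad y\in\mathbb F_Q,$$

has type $(1,\lambda Q^{-1/p})$ at exponent $p=v/(v-1)$, where $\lambda:=nv(1+v\ln Q)\lesssim1$.

*Proof.* Say that $j$ passes through $t=(y,b)\in\mathbb F_Q^v$ if $J_y(j)=b$. For $S\subseteq[N]$, let $S_t$ be the set of elements of $S$ passing through $t$. We claim that every nonempty $T\subseteq\mathbb F_Q^v$ satisfies

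$$(6)\qquad\sum_{t\in T}(|S_t|-1)_+\le nD|S|,\qquad D:=v|T|^{1/v}.$$

Repeatedly delete either an element of $S$ passing through at most $nD$ remaining points, or a point of $T$ through which at most one remaining element passes. A deletion of the first kind lowers the left-hand side of (6) by at most $nD$, and one of the second kind leaves it unchanged. It thus suffices to show that all points get deleted.

Suppose that the process stops at $S'$ and $T'\neq\emptyset$. Then $S'\ne\emptyset$, and hence $Q>nD$. More than $|T|$ monomials in $v$ variables have all their exponents at most $|T|^{1/v}$, so some nonzero polynomial of degree at most $D$ vanishes on $T'$. Let $R(Y,Z_0,\dots,Z_{v-2})$ be one of minimal degree. For $j\in S'$, the polynomial $R(Y,f_j,\dots,f_j^{(v-2)})$ has degree at most $nD$ and more than $nD$ roots, so it is zero. In particular, $R$ involves some $Z$-variable. Let $Z_i$ be the one of highest index.

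Take $t=(y,b)\in T'$, and let $f\ne g$ be the polynomials of two elements of $S'$ passing through $t$. Their difference vanishes at $y$ to some order $\nu$ with $v-1\le\nu<n$. As $Q>n$, the derivative $(f-g)^{(l)}$ vanishes to order exactly $\nu-l\ge1$ for each $l\le i$. Taylor expansion in the $Z$-variables gives

$$0=R(Y,f,f',\dots)-R(Y,g,g',\dots)\equiv\frac{\partial R}{\partial Z_i}(t)\,(f-g)^{(i)}\pmod{(Y-y)^{\nu-i+1}}.$$

Thus $\partial R/\partial Z_i$ vanishes on $T'$. It is nonzero because $\deg R<Q$. This contradicts minimality and proves (6).

Now let $\mathbf z\ge0$. Let $c_t$ be the sum of the $z_j$ over all $j$ passing through $t$, minus the largest of these terms. Integrating (6) for the level sets $S=\{j:z_j>a\}$ over $a>0$ gives $\sum_{t\in T}c_t\le nv|T|^{1/v}\|\mathbf z\|_1$. Hence $\|\mathbf c\|_p\le\lambda\|\mathbf z\|_1$ by (4). For each $y$, the subtracted largest terms form a vector of $\ell_p$-norm at most $\|\mathbf z\|_p$. The triangle inequality concludes the proof. □

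The second lemma converts a crude upper bound into a near isometry by appending DeVore's construction [5].

**Lemma 5.** Let $p>1$, $1\le q\le p$, $K\ge1$, and $p^*:=\max(p,p')$. Suppose that $(\mathbb E\|h_\omega[\mathbf z]\|_p^q)^{1/q}\le K\|\mathbf z\|_p$ for all $s$-sparse $\mathbf z\ge0$. Let $Q\ge n(2K/\delta)^{p^*}$ be prime and set $\tilde h_{\omega,y}(j):=(h_\omega(j),f_j(y))$ for $y\in\mathbb F_Q$. Then

$$(7)\qquad(1-\delta)\|\mathbf z\|_p\le\big(\mathbb E\|\tilde h_{\omega,y}[\mathbf z]\|_p^q\big)^{1/q}\le(1+\delta)\|\mathbf z\|_p\qquad\text{for all $s$-sparse }\mathbf z\in\mathbb R^N .$$

For the least such $Q$, the numbers of seeds and of buckets are each multiplied by $Q\lesssim K^{p^*}$.

*Proof.* For a bucket $t$ of $\tilde h_{\omega,y}$, let $c_t$ be the sum of the $|z_j|$ in it minus the largest one. The modulus of the bucket sum and the $\ell_p$-norm of the entries in the bucket differ by at most $2c_t$. Therefore

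$$\big|\,\|\tilde h_{\omega,y}[\mathbf z]\|_p-\|\mathbf z\|_p\big|\le2\|\mathbf c\|_p .$$

Moreover, $c_t^2$ is at most the sum of $|z_jz_{j'}|$ over ordered pairs $j\ne j'$ in the bucket.

Fix $\omega$ and a bucket of $h_\omega$ in which the $|z_j|$ add up to $M$. Two distinct polynomials $f_j$ agree at fewer than $n$ points. Summing over the buckets $t$ that refine the fixed one, we obtain $\sum_tc_t\le M$ and $\mathbb E_y\sum_tc_t^2\le(n/Q)M^2$. It follows that

$$\mathbb E_y\sum_tc_t^p\le(n/Q)^{\min(1,p-1)}M^p,$$

by Hölder's inequality if $p\le2$ and from $c_t\le M$ if $p\ge2$. Summing over the buckets of $h_\omega$ gives $(\mathbb E_y\|\mathbf c\|_p^p)^{1/p}\le(n/Q)^{1/p^*}\big\|h_\omega[|\mathbf z|]\big\|_p$. Since $q\le p$, we deduce that $(\mathbb E\|\mathbf c\|_p^q)^{1/q}\le\delta\|\mathbf z\|_p/2$, and (7) follows. □

We turn to merging. Identify $P\in\mathbb F_Q^u$ with a polynomial of degree less than $u$. A collection of maps $g_\omega:\mathbb F_Q^u\to\mathbb F_Q$ is called *$\Delta$-transversal* if, for each $i\le u$, prescribing the values of any $i$ of the maps leaves at most $\Delta Q^{u-i}$ possibilities for $P$. The evaluations $P\mapsto P(y)$ are $1$-transversal, but there are only $Q$ of them. Larger collections come from norms, as in the norm graphs of Kollár, Rónyai, and Szabó [15]. Recall that $\mathbb F_Q$ has at least $Q^e/(2e)$ monic irreducible polynomials of degree $e$.

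**Lemma 6.** Let $\varphi$ range over a set of at least $u$ monic irreducible polynomials of degree $e$ over $\mathbb F_Q$. The maps

$$g_\varphi(P):=\prod_{\xi\in\overline{\mathbb F}_Q:\ \varphi(\xi)=0}P(\xi)\in\mathbb F_Q$$

are $e^u$-transversal.

*Proof.* Each $g_\varphi$ is a form of degree $e$ in the $u$ coefficients of $P$. If $u$ of these forms vanish at some $P$ over $\overline{\mathbb F}_Q$, then $P$ has $u$ distinct roots, so $P=0$. A system $g_{\varphi_l}(P)=b_l$, $1\le l\le u$, thus has no solution at infinity. It therefore has finitely many solutions, and at most $e^u$ by Bézout's theorem. For $i<u$, sum over the $Q^{u-i}$ possible values of $u-i$ further maps. □

The next inequality lets the weights depend arbitrarily on the seed, which is what allows a seed to be used twice. For $u=2$ and evaluation maps, its proof is Córdoba's argument for the Kakeya maximal function [4].

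**Lemma 7.** Let $u\ge2$ be an integer, and let $p:=u/(u-1)$, $p_0:=u^2/(u^2-1)$, and $p_0\le q<p$. Let $(g_\omega)$ be a $\Delta$-transversal collection of $d$ maps on $\mathbb F_Q^u$ with $Q^{1-1/u}\le d^{\,1-u/q'}$. Then all weights $w(\omega,P)\ge0$ satisfy

$$(8)\qquad\bigg(\mathbb E\Big[\sum_{b}\Big(\sum_{P:\,g_\omega(P)=b}w(\omega,P)\Big)^p\Big]^{q/p}\bigg)^{1/q}\le2\Delta^{1/u^2}\bigg(\sum_P\big(\mathbb E\,w(\omega,P)^p\big)^{p_0/p}\bigg)^{1/p_0}.$$

*Proof.* By duality, the left-hand side equals $\sum_P\mathbb E\big[w(\omega,P)\,\psi_\omega(g_\omega(P))\big]$ for some functions $\psi_\omega\ge0$ with $\mathbb E\|\psi_\omega\|_u^{q'}=1$. Put $G_\omega:=\psi_\omega^u$, $M_\omega:=\|G_\omega\|_1$, and $\rho:=q'/u\in(1,u]$, so that $\mathbb EM_\omega^\rho=1$. Note that $u^{1/u}<2$. By Hölder's inequality, first in $\omega$ and then in $P$, it is enough to prove that

$$(9)\qquad\sum_P\big(\mathbb E\,G_\omega(g_\omega(P))\big)^u\le u^u\Delta .$$

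Expand the power as an average over $u$-tuples of seeds. If a tuple has distinct values $\omega_1,\dots,\omega_i$ with multiplicities $m_1,\dots,m_i$, then transversality gives

$$\sum_P\prod_{l\le i}G_{\omega_l}(g_{\omega_l}(P))^{m_l}\le\Delta Q^{u-i}\prod_{l\le i}M_{\omega_l}^{m_l}.$$

Hence each of the at most $u^u$ patterns of equalities among the $u$ seeds contributes at most

$$\Delta\prod_{l\le i}\Big[(Q/d)^{m_l-1}\,\mathbb EM_\omega^{m_l}\Big].$$

Every bracket is at most $1$. If $m_l\le\rho$, this holds because $\mathbb EM_\omega^{m_l}\le1$ and the hypothesis forces $Q\le d$. If $m_l>\rho$, then $\mathbb EM_\omega^{m_l}\le d^{\,m_l/\rho-1}$, so the bracket is at most $\big(Q^{1-1/m_l}/d^{\,1-1/\rho}\big)^{m_l}\le1$. This proves (9). □

Lemma 4 only reaches the exponents $2,\frac32,\frac43,\dots$. The last lemma reaches every rational exponent, at a small price.

**Lemma 8.** Fix a rational $\tau>0$ and $\eta>0$, and put $p:=1+\tau$. For every real $1\le B\le N$, there is an explicit family with $\lesssim B^\tau$ seeds and $\lesssim B$ buckets whose type $(\alpha,\beta)$ at exponent $p$ satisfies $\alpha\lesssim B^\eta$ and $\beta\lesssim B^{\eta-\tau/p}$.

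*Proof.* Write $\tau=u/r$ with integers $u\ge2$ and $r\ge1$, so that $p'=(r+u)/u$. Choose integers $k\ge\max(p,\tau/\eta)$ and $L\ge\tau(r+2)/\eta$. Take primes $Q>n$ and $Q_1$ with

$$B^{\tau/(kL)}\le Q\lesssim B^{\tau/(kL)},\qquad Q^{r/u}\le Q_1\le2Q^{r/u}.$$

Let $(J_y)$ be the family of Lemma 4 with $v=r+1$, and fix an injection $\iota:\mathbb F_Q^r\to\mathbb F_{Q_1}^u$. For a large enough constant $e$, Lemma 6 provides $e^u$-transversal maps $g_{\mathbf y}:\mathbb F_{Q_1}^u\to\mathbb F_{Q_1}$ indexed by $\mathbf y=(y_1,\dots,y_k)\in\mathbb F_Q^k$. Define

$$h_{\mathbf y}(j):=\big(g_{\mathbf y}(\iota J_{y_1}(j)),\dots,g_{\mathbf y}(\iota J_{y_k}(j))\big)\in\mathbb F_{Q_1}^k .$$

Given a nonempty $T\subseteq\mathbb F_Q^k\times\mathbb F_{Q_1}^k$, let $A_j:=\{\mathbf y:(\mathbf y,h_{\mathbf y}(j))\in T\}$, and put $W:=(kQ^k)^{r+1}$. We claim that

$$(10)\qquad|A_j|\lesssim Q\,|T|^{1/p'}\qquad\text{for all but at most $kW$ indices }j .$$

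Suppose that $kW$ indices satisfy $|A_j|\ge a$, where $a\ge u$. We must show that $a\lesssim Q|T|^{1/p'}$. For such an index $j$, call a prefix $\pi=(y_1,\dots,y_l)$ *rich* if at least $u$ elements of $A_j$ extend it. The empty prefix is rich, and no prefix of length $k$ is. Assign each element of $A_j$ to its longest rich prefix. A prefix receives fewer than $uQ$ elements, since they all extend one of its at most $Q$ non-rich children. So $j$ has at least $a':=a/(kuQ)$ rich prefixes of some common length $l<k$. By pigeonhole, a single $l$ works for a set $S$ of $W$ indices.

For a prefix $\pi$ of length $l$, let $T_\pi$ be the set of elements of $T$ whose seed extends $\pi$. Call $\pi$ *light* if $|T_\pi|\le2|T|/a'$. All but at most $a'/2$ prefixes are light. Write $J_\pi:=(J_{y_1},\dots,J_{y_l})$ and

$$T':=\{(\pi,J_\pi(j)):\ j\in S,\ \pi\text{ is light and rich for }j\}.$$

If $\pi$ is rich for $j$, then $T_\pi$ contains $u$ elements $(\mathbf y,h_{\mathbf y}(j))$ with distinct seeds. By transversality, these elements leave at most $e^u$ possibilities for each of $J_{y_1}(j),\dots,J_{y_l}(j)$. Therefore

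$$(11)\qquad|T'|\le e^{uk}\sum_{\pi\text{ light}}|T_\pi|^u\le e^{uk}\,(2|T|/a')^{u-1}|T| .$$

On the other hand, set $p_1:=(r+1)/r$. Lemma 4 and (3), together with $W^{1/(r+1)}=kQ^k$, give

$$\Big(\sum_\pi\|J_\pi[\mathbf 1_S]\|_{p_1}^{p_1}\Big)^{1/p_1}\le k\lambda^kQ^kW^{1/p_1}+\lambda^kW=2\lambda^kW .$$

Each $j\in S$ has $(\pi,J_\pi(j))\in T'$ for at least $a'/2$ prefixes. Hölder's inequality thus yields $a'W/2\le2\lambda^kW|T'|^{1/(r+1)}$. Combined with (11), this gives $(a')^{r+u}\lesssim|T|^u$, which proves (10).

For $\mathbf z\ge0$, we infer from (10) and $|A_j|\le Q^k$ that

$$\sum_{(\mathbf y,b)\in T}h_{\mathbf y}[\mathbf z]_b=\sum_jz_j|A_j|\lesssim\big(Q^{k(r+2)}\|\mathbf z\|_p+Q\|\mathbf z\|_1\big)|T|^{1/p'}.$$

By (4), the family $(h_{\mathbf y})$ has a type $(\alpha_0,\beta_0)$ with $\alpha_0\lesssim Q^{k(r+2)}$ and $\beta_0\lesssim Q^{1-k/p}\le1$. Its $L$-fold product has $Q^{kL}\lesssim B^\tau$ seeds and $Q_1^{kL}\lesssim B$ buckets. By (3), its type satisfies $\alpha\lesssim B^{\tau(r+2)/L}\le B^\eta$ and $\beta\lesssim B^{\tau/k-\tau/p}\le B^{\eta-\tau/p}$. □

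The three theorems can now be assembled.

*Proof of Theorem 1.* Put $u_i:=2^{2^i}$ and $L:=u_t$ for a large fixed $t$. Take a prime $Q>n$ with $s^{1/L}\le Q\lesssim s^{1/L}$, and set $B:=Q^L$, so that $s\le B\lesssim s$. For $u=u_t,u_{t-1},\dots,u_0=2$ in turn, we construct a family with values in $\mathbb F_Q^L$ such that

$$(12)\qquad\mathbb E\|h_\omega[\mathbf z]\|_{u/(u-1)}\lesssim Q\,B^{1/2-1/u}\|\mathbf z\|_2\qquad\text{for all $s$-sparse }\mathbf z\ge0 .$$

For $u=L$, a single constant map works, since $\|\mathbf z\|_1\le B^{1/2}\|\mathbf z\|_2$. We now pass from $u^2$ to $u$ while multiplying the number of seeds by $B^{1/u}$.

Let $p$ and $p_0$ be as in Lemma 7 and let $k:=L/u$. Split the value of the family for $u^2$ as $h_\omega(j)=(P_1,\dots,P_k)$ with $P_i\in\mathbb F_Q^u$. Take new seeds $y_1,\dots,y_k\in\mathbb F_Q$, and let $(J_y)$ be the family of Lemma 4 with $v=u$. The new value of $j$ is

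$$(C_1,\dots,C_k)\in\mathbb F_Q^L,\qquad C_i:=\big(P_i(y_i),J_{y_i}(j)\big)\in\mathbb F_Q^u .$$

The number of seeds is indeed multiplied by $Q^k=B^{1/u}$.

Fix $\omega$ and $\mathbf z\ge0$. For $0\le i\le k$, consider the hybrid map with *outer* value $(P_1,\dots,P_i)$ and *inner* value $(C_{i+1},\dots,C_k)$. Take the $\ell_p$-norm of its bucket sums over the inner values, then the $\ell_{p_0}$-norm over the outer values, and let $X_i$ be the average of the result over $y_{i+1},\dots,y_k$. Thus $X_k=\|h_\omega[\mathbf z]\|_{p_0}$, while $X_0$ is the average $\ell_p$-norm of the new bucket sums. We claim that

$$(13)\qquad X_{i-1}\le2Q^{i/p}\|\mathbf z\|_p+2\lambda Q^{-1/p}X_i,\qquad1\le i\le k .$$

To see this, fix $y_{i+1},\dots,y_k$, write $y=y_i$, and denote by $\phi$ the inner map $j\mapsto(C_{i+1},\dots,C_k)$. Let $\mathbf z^{o,P}$ be the restriction of $\mathbf z$ to the indices with $(P_1,\dots,P_{i-1})=o$ and $P_i=P$, and set

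$$w_o(y,P):=\big\|(\phi,J_y)[\mathbf z^{o,P}]\big\|_p .$$

Lemma 4 and (2) give

$$(14)\qquad\big(\mathbb E_y\,w_o(y,P)^p\big)^{1/p}\le\|\mathbf z^{o,P}\|_p+\lambda Q^{-1/p}\|\phi[\mathbf z^{o,P}]\|_p .$$

Let $V_o(y)$ be the inner $\ell_p$-norm of the $(i-1)$st hybrid at the outer value $o$. The triangle inequality shows that

$$V_o(y)^p\le\sum_b\Big(\sum_{P:\,P(y)=b}w_o(y,P)\Big)^p .$$

For each $o$, apply Lemma 7 to the evaluation maps, with $d=Q$, $\Delta=1$, and $q=p_0$. Together with Jensen's inequality and (14), this yields

$$\mathbb E_y\Big(\sum_oV_o(y)^{p_0}\Big)^{1/p_0}\le2\Big(\sum_{o,P}\|\mathbf z^{o,P}\|_p^{p_0}\Big)^{1/p_0}+2\lambda Q^{-1/p}\Big(\sum_{o,P}\|\phi[\mathbf z^{o,P}]\|_p^{p_0}\Big)^{1/p_0}.$$

There are $Q^{ui}$ pairs $(o,P)$, and $1/p_0-1/p=1/(up)$. By Hölder's inequality, the first term on the right is at most $2Q^{i/p}\|\mathbf z\|_p$. Averaging over $y_{i+1},\dots,y_k$ proves (13).

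Iterating (13) gives

$$X_0\lesssim Q^{1/p}\|\mathbf z\|_p+Q^{-k/p}X_k .$$

Here $Q^{-k/p}=B^{1/u^2-1/u}$, and $\|\mathbf z\|_p\le B^{1/2-1/u}\|\mathbf z\|_2$ when $\mathbf z$ is $s$-sparse. Averaging over $\omega$ and using (12) for $u^2$, we obtain (12) for $u$.

At $u=2$, the family has $B$ buckets and at most $B^{\sigma-1}$ seeds. It satisfies the hypothesis of Lemma 5 with $p=2$, $q=1$, and $K\lesssim Q$. That lemma, applied with $\delta/3$, provides a family $(\tilde h_\omega)$ of cost $\lesssim B^\sigma Q^4\lesssim s^{\sigma+4/L}$ such that

$$(15)\qquad(1-\delta/3)\|\mathbf z\|_2\le\mathbb E\|\tilde h_\omega[\mathbf z]\|_2\le(1+\delta/3)\|\mathbf z\|_2\qquad\text{for all $s$-sparse }\mathbf z\in\mathbb R^N .$$

Let $d$ be its number of seeds, and take $\mathbf F$ from (5) with parameters $\eta/4$ and $\delta/3$. The linear map

$$\mathbf A\mathbf z:=\frac1d\big(\mathbf F\,\tilde h_\omega[\mathbf z]\big)_\omega$$

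satisfies (1) with $p=2$ and $q=1$. It has $\lesssim s^{(\sigma+4/L)(1+\eta/4)}$ rows, and this exponent is at most $\sigma+\eta$ when $t$ is large. □

*Proof of Theorem 2.* Choose a rational $p_1=1+\tau$ with $p\le p_1\le p+\eta/2$. Apply Lemma 8 with $B=s$ and with a small $\eta_1$ in place of $\eta$. On vectors supported in a given set of size $s$, we have $\|\mathbf z\|_1\le s^{\tau/p_1}\|\mathbf z\|_{p_1}$. So on these vectors the positive operator $\mathbf z\mapsto(h_\omega[\mathbf z])_\omega$ has norm at most $K$ from $\ell_{p_1}$ to $L_{p_1}(\ell_{p_1})$, where $1\le K\lesssim s^{\eta_1}$. It has norm $1$ from $\ell_1$ to $L_1(\ell_1)$. By the Riesz–Thorin theorem, its norm at exponent $p$ is also at most $K$.

Lemma 5 with $q=p$ now gives a family $(\tilde h_\omega)$ satisfying (7). It has $d\lesssim s^{\tau+p^*\eta_1}$ seeds and $\lesssim s^{1+p^*\eta_1}$ buckets. It remains to take $\eta_1:=\eta/(4p^*)$ and $\mathbf A\mathbf z:=d^{-1/p}(\tilde h_\omega[\mathbf z])_\omega$. □

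*Proof of Theorem 3.* The function $\theta(x):=(2-x)^2/(8-3x)$ satisfies $\theta(4/3)=1/9$ and $\theta(x)\ge(2-x)^2/4$ on $[4/3,2)$. We can therefore choose a rational $q_1$ with $\max(q,4/3)\le q_1<2$ and $\theta(q_1)>(2-q)^2/10$. Put

$$\tau:=\frac{q_1}4\ge\frac13,\qquad\gamma:=\frac{q_1}{4-2q_1}\ge1,\qquad R:=s^{1/(2+\gamma)} .$$

Take $(h_\omega)$ from Lemma 8 with $B=R^2\le s$ and a small $\eta$. It has $\lesssim R^{q_1/2}$ seeds. Its buckets can be labeled by elements of $\mathbb F_Q^2$, for a prime $Q>n$ with $R\le Q\lesssim R$.

Let $\mathbf z\ge0$ be $s$-sparse with $\|\mathbf z\|_2=1$. Then $\|\mathbf z\|_1\le\sqrt s$ and $\|\mathbf z\|_{1+\tau}\le\sqrt s\,B^{-\tau/(1+\tau)}$. Hölder's inequality gives $\|h_\omega[\mathbf z]\|_{4/3}^{q_1}\le\|\mathbf z\|_1^{3\tau-1}\|h_\omega[\mathbf z]\|_{1+\tau}^{1+\tau}$. Since $1+\tau\le q_1$, Lemma 8 implies that

$$(16)\qquad\big(\mathbb E\|h_\omega[\mathbf z]\|_{4/3}^{q_1}\big)^{1/q_1}\lesssim s^\eta\sqrt{s/R}.$$

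Take a prime $d\in[Q^\gamma,2Q^\gamma]$, so that $Q^{1/2}\le d^{\,1-2/q_1'}$. Lemma 6, with a constant degree $e$, provides $e^2$-transversal maps $g_y:\mathbb F_Q^2\to\mathbb F_Q$ indexed by $y\in\mathbb F_d$. Define

$$\hat h_{\omega,y}(j):=\big(g_y(h_\omega(j)),\,f_j(y)\big)\in\mathbb F_Q\times\mathbb F_d .$$

Fix $\omega$, let $\mathbf z^P$ be the restriction of $\mathbf z$ to $h_\omega^{-1}(P)$, and set $w(y,P):=\|J_y[\mathbf z^P]\|_2$, where $J_y(j)=f_j(y)\in\mathbb F_d$. The triangle inequality, Lemma 7 with $u=2$, and Lemma 4 with $v=2$ give

$$\big(\mathbb E_y\|\hat h_{\omega,y}[\mathbf z]\|_2^{q_1}\big)^{1/q_1}\lesssim\Big(\sum_P\|\mathbf z^P\|_2^{4/3}\Big)^{3/4}+\frac{\|h_\omega[\mathbf z]\|_{4/3}}{\sqrt d}\le\sqrt Q+\frac{\|h_\omega[\mathbf z]\|_{4/3}}{\sqrt d}.$$

In view of (16) and $s=R^{2+\gamma}$, the hypothesis of Lemma 5 holds with $p=2$ and $K\lesssim s^\eta\sqrt R$, for the exponent $q_1$ and hence for $q$. With $\delta=1/10$, we obtain a family $(\tilde h_\omega)$ satisfying (7) whose cost is

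$$\lesssim R^{q_1/2}\,d^2\,Q\,K^4\lesssim s^{4\eta}R^{\,q_1/2+2\gamma+3}=s^{2-\theta(q_1)+4\eta}.$$

It remains to embed $\ell_2^M$ into $\ell_q$, where $M$ is the number of buckets. We do so by a standard change of density. Take $\mathbf F$ from (5) with $2M$ columns and $\delta=1/2$. Write its nonzero rows as $\Lambda\mu_i\mathbf a_i^*$, where $\|\mathbf a_i\|_2=1$, $\mu_i>0$, and $\sum_i\mu_i=1$. Averaging (5) over a standard Gaussian vector gives $\Lambda\le3\sqrt M$.

The matrix $\sum_i\mu_i\mathbf a_i\mathbf a_i^*$ is positive semidefinite with trace $1$, so its $M$ smallest eigenvalues are at most $1/M$. For $\mathbf v$ in the span of $M$ corresponding eigenvectors,

$$\frac{\|\mathbf v\|_2}{6\sqrt M}\le\sum_i\mu_i|\langle\mathbf a_i,\mathbf v\rangle|\le\Big(\sum_i\mu_i|\langle\mathbf a_i,\mathbf v\rangle|^q\Big)^{1/q}\le\Big(\sum_i\mu_i\langle\mathbf a_i,\mathbf v\rangle^2\Big)^{1/2}\le\frac{\|\mathbf v\|_2}{\sqrt M}.$$

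This embeds $\ell_2^M$ into $\ell_q$ with distortion $6$ and $O(M^{1+\eta})$ coordinates. Apply it to every $\tilde h_\omega[\mathbf z]$, concatenate, and rescale. The distortion is at most $6\cdot11/9<8$, and the number of rows is $\lesssim s^{2-(2-q)^2/10}$ when $\eta$ is small enough. □

**Remark.** The family in (15) has one more consequence, and one limitation.

(i) It gives binary list-decodable codes. Let $0<\varepsilon<1$ and $s:=\lfloor2/\varepsilon^2\rfloor+1\le N$. Label the buckets by elements of $\mathbb F_2^a$ with $a$ minimal, and encode $j\in[N]$ by the signs $(-1)^{\langle\xi,\tilde h_\omega(j)\rangle}$ indexed by the pairs $(\omega,\xi)$. If a set $S$ of $s$ codewords all had normalized correlation at least $\varepsilon$ with one word, then Parseval's identity and (15) would give

$$\varepsilon s\le\mathbb E\|\tilde h_\omega[\mathbf 1_S]\|_2\le\sqrt{2s},$$

which is false. So every Hamming ball of relative radius $(1-\varepsilon)/2$ contains at most $2/\varepsilon^2$ codewords, which is the optimal order [12], and the block length is $\lesssim\varepsilon^{-3.64}$. For comparison, the Johnson bound leads to lengths growing like $\varepsilon^{-4}$, while the codes of [10] reach $\varepsilon^{-3-\eta}$ with a larger bound on the list size. We make no claim of efficient decoding.

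(ii) Hashing alone cannot bring the exponent of Theorem 1 below $3/2$. Suppose that a family with $d$ seeds and $M\le N/s$ buckets satisfies $\mathbb E\|h_\omega[\mathbf 1_S]\|_2\le2\sqrt s$ whenever $|S|\le s$. The Cauchy–Schwarz inequality gives $M\ge s/4$. Each $h_\omega$ has a bucket with at least $s$ elements, and placing $\lfloor s/d\rfloor$ of them in $S$ for every $\omega$ gives $\lfloor s/d\rfloor\le2\sqrt s$. Hence $dM\ge s^{3/2}/12$. Whether an explicit family can approach this bound for all $N$ is left open.
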